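# Informative Sensing on a Fraction of a Raster Scan: Size-Independent Guarantees with a Small Budget Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Robots that monitor lakes and rivers are often compared with a raster scan, a route past every sensing location. The logarithmic guarantees known for planning their paths ignore this comparison. They weaken as the problem grows, and they do not improve when robots are added. In this paper, we ask whether the guarantee can depend only on how far the team is from affording the scan. Consider $k$ robots with common starting and finishing locations, symmetric metric travel costs, budget $B$ each, and a monotone submodular objective. Suppose that the scan is at most $K\ge2$ times as long as the total budget $kB$. We give a deterministic polynomial-time algorithm that collects an $\Omega(\varepsilon/\log^2K)$ fraction of the optimal information with paths of cost at most $(1+\varepsilon)B$, for any number of locations. Under a standard complexity assumption, some slack is necessary in general metrics, and the exponent of the logarithm cannot be smaller than one. Our main tool is a shallow decomposition of the metric, built by letting the locations vote on routes. It also yields an $O(\log^2q\,\log g)$-approximation for undirected Group Steiner Tree with $g\ge2$ groups of size at most $q\ge2$.

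## 1. Introduction

The simplest way to map temperature or salinity across a body of water is a raster scan. Since a scan is slow, one instead gives each robot a budget and looks for the most informative paths within it. Singh, Krause, Guestrin, and Kaiser (2009a) formalized this task as *Multi-robot Informative Path Planning* (MIPP). In their field trials, the planned paths took about a seventh of the time of a raster scan in a river, and about half in a lake.

Their guarantee makes no use of such figures. Its approximation factor is logarithmic in the number of cells of a spatial decomposition. The strongest general guarantee known to us, due to Belgi and Nutov (2026), is logarithmic in the number of locations on an optimal path. Both bounds weaken when the lake and the budget grow in proportion, and neither benefits from a larger team.

Suppose instead that we know only that the team can afford a $1/K$ fraction of the scan. When measurements are free, we can cut the scan into pieces and keep the best ones, losing a factor proportional to $K$. It is natural to ask whether one can do much better *without any dependence on the size of the problem*. The usual recursion halves the optimal path until single locations remain, so its depth is unbounded even for constant $K$.

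In this paper, we show that a factor $O(\log^2K)$ suffices for a team with common endpoints and a small constant budget slack. The objective may be any monotone submodular function, and we assume no decay of correlation with distance. This is an exponential improvement over cutting the scan. It improves on the factor $O(\log n)$ for $n$ locations whenever $\log K=o(\sqrt{\log n})$. For example, a team that can afford a $1/\log n$ fraction of the scan obtains the factor $O((\log\log n)^2)$. Doubling the team halves $K$, so additional robots strengthen the guarantee.

The key idea is to halve the *scan* rather than the optimal path. We let the points of the scan vote, each preferring routes that pass close to it. A stable outcome of this election is a backbone of half the length, such that no affordable route is much closer to many of the voters. After $O(\log K)$ elections, the backbones form a shallow tree on which one greedy pass suffices.

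Section 2 defines the problem, Section 3 states the main result, and Section 4 discusses its limits. Sections 5–7 develop the election, the decomposition and the greedy search. Section 8 gives further consequences, Section 9 reviews related work, and Section 10 concludes. All proofs are in the Appendix.

## 2. The Multi-robot Informative Path Planning Problem

We are given a set $\mathcal V$ of $n$ sensing locations, a starting point $s$ and a finishing point $t$, possibly equal. Travel costs form a metric $d$ on $\mathcal V\cup\{s,t\}$, and measuring at $v$ costs $C(v)\ge0$. The cost of an $s$–$t$ path is its length plus the sensing costs of its locations. We seek $k$ paths, each of cost at most $B$, whose locations together maximize the sensing quality $\mathrm I$. The optimal value is denoted by $\mathrm{OPT}$.

We discard locations that lie on no feasible path. Hence
$$B_0=\max_{v\in\mathcal V}\big[d(s,v)+C(v)+d(v,t)\big]\le B .$$
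Inputs are rational and logarithms are binary. We write $\operatorname{mst}(Y)$ for the length of a minimum spanning tree on $Y$. Doubling this tree gives a tour of $Y$ of length at most $2\operatorname{mst}(Y)$.

### 2.1 Sensing Quality

As in the definition of MIPP by Singh et al. (2009a), the function $\mathrm I:2^{\mathcal V}\to\mathbb R_{\ge0}$ is normalized, monotone and submodular. We access it through value queries. The residual function
$$\mathrm I_A(Y)=\mathrm I(A\cup Y)-\mathrm I(A)$$
has the same properties and is non-increasing in $A$.

### 2.2 The Raster Ratio

A *raster set* is a set $W$ with $s\in W\subseteq\mathcal V\cup\{s\}$ and $d(v,W)\le C(v)$ for every location $v$. One can always take $W=\mathcal V\cup\{s\}$. When measurements are expensive, one location from each sufficiently small cell is enough. The *raster ratio* is
$$K=\max\left\{2,\ \frac{\operatorname{mst}(W)}{kB}\right\}.$$
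It counts only the travel needed by a scan, not its measurements. Since every location is within distance $B$ of $s$, we have $K\le\max\{2,n\}$.

## 3. Approximation Algorithm for MIPP

Our main result is the following.

**Theorem 1.** *Consider MIPP with common endpoints, a raster set with ratio $K$, and $0<\varepsilon\le1$. A deterministic polynomial-time algorithm finds $k$ paths that together collect $\Omega(\varepsilon/\log^2K)\cdot\mathrm{OPT}$. Each path costs at most $(1+\varepsilon)B$, and at most $B$ if $B_0\le(1-\varepsilon)B$.*

Algorithm 1, which we call *rMIP* (raster-based MIP), achieves this guarantee for every $K$ in time $K^{O(\log K)}\operatorname{poly}(n)$. This is polynomial when $\log^2K\le\log n$. For larger $K$, the guarantee already follows from the algorithm of Belgi and Nutov (2026), which is the only place where we use their result.

> **Algorithm 1: rMIP**
> 1. Set $L=2kB$ and elect backbones $\{s\}=N_0\subseteq\dots\subseteq N_J=W$ (Section 5).
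> 2. Build the tree $\mathcal T$ and attach the locations as leaves (Section 6).
> 3. For each guess of $\mathrm{OPT}$, search $\mathcal T$ with *explore*, and cut the selected locations into batches of $k$ paths (Section 7).
> 4. Return the most informative batch.

## 4. A Note on the Limits of Such Guarantees

Both the slack and a nearly logarithmic dependence on $K$ are needed.

**Proposition 2.** *Assume that NP has no quasi-polynomial Las Vegas algorithms. In general metrics, even for one robot, no polynomial-time algorithm achieves either of the following:*

1. *an approximation factor $O(\log^{1-\delta}K)$, for a fixed $0<\delta<1$, with cost at most $2B$;*
2. *an approximation factor that depends on $K$ alone, with cost at most $B$.*

## 5. Electing a Backbone

Call a set $Z$ *$L$-short* if $s\in Z$ and $\operatorname{mst}(Z)\le L$. Given a backbone $N$, we say that a point $u$ *prefers* $Z$ to $N$ if
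$$d(u,Z)<d(u,N)/4 .$$
The next lemma finds a backbone, about as long as $m$ short sets, to which no short set is preferred by more than a $1/m$ fraction of the voters.

**Lemma 3.** *Let $(X,d)$ be a finite metric with $s\in X$, let $L>0$ and $m\ge1$, and let the voters $U\subseteq X\setminus\{s\}$ have nonnegative weights $w$ of total $\omega$. In polynomial time we can find $N$ with $s\in N\subseteq U\cup\{s\}$ such that:*

1. *$\operatorname{mst}(N)\le16mL$;*
2. *for every $L$-short $Z\subseteq X$, the voters that prefer $Z$ to $N$ have weight at most $\omega/m$.*

We apply the lemma repeatedly in $X=W$, starting from $N=W$. Fix a tour of $N$ of length at most $2\operatorname{mst}(N)$, and weight each point of $N\setminus\{s\}$ by the length of the tour edge leaving it. If $\operatorname{mst}(N)>32L$, hold an election with $m=\operatorname{mst}(N)/(32L)$. This at least halves $\operatorname{mst}(N)$, and $\omega/m\le64L$. If $\operatorname{mst}(N)\le32L$, the total weight is already at most $64L$, and we finish with the backbone $\{s\}$.

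Suppose that $\operatorname{mst}(W)\le KL$ with $K\ge2$. Numbering the backbones in reverse gives
$$\{s\}=N_0\subseteq N_1\subseteq\dots\subseteq N_J=W,\qquad 1\le J\le\log K .$$
Let $w_{j+1}$ denote the tour weights on $N_{j+1}$. For every $j<J$ and every $L$-short $Z\subseteq W$,
$$w_{j+1}\big(\{u\in N_{j+1}:u\text{ prefers }Z\text{ to }N_j\}\big)\le64L .\tag{1}$$
Thus, however long $N_{j+1}$ is, an affordable route comes close to only $O(L)$ of it. Closeness is measured relative to the distance from $N_j$.

## 6. Spatial Decomposition

We now turn the backbones into a tree. At level $j$, a point $v$ has *scale*
$$\sigma_j(v)=d(v,N_j)/100 .$$
Scales are non-increasing in $j$, we have $\sigma_J=0$, and
$$|\sigma_j(u)-\sigma_j(v)|\le d(u,v)/100 .\tag{2}$$

**Lemma 4.** *Let $s\in Y\subseteq W$ and $j<J$. In polynomial time we can find a* net *$Y'\subseteq Y\setminus N_j$ such that:*

1. *every $y\in Y\setminus N_j$ has $d(y,Y')\le\sigma_j(y)$;*
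2. *$\sum_{y\in Y'}\sigma_j(y)\le2\operatorname{mst}(Y)$;*
3. *distinct $y,y'\in Y'$ satisfy $d(y,y')>\min\{\sigma_j(y),\sigma_j(y')\}$.*

### 6.1 Nodes

Besides a root located at $s$, we use three kinds of node. A node of level $j$ has a *base point* $p$, a *size* $\sigma_j(p)$, and a path that starts at $p$ and is no longer than its size.

- **Pieces** (level $j<J$). Follow the tour of $N_{j+1}$ from $s$. Start a piece at the first unassigned point $p$, and include the following points as long as their distance from $p$ along the tour is at most $\sigma_j(p)$. Repeat until every point is assigned.
- **Anchors** (level $j<J$). These are the single points of a level-$j$ net $M_j$ of $W$.
- **Terminals** (level $J$). Every point of $W$ is a terminal, of size zero.

The *menu* of a point $p\notin N_j$ consists of the anchors in $M_j$ within distance $4\sigma_j(p)$ of $p$. It is nonempty by Lemma 4. We call $p$ *crowded* if its menu has more than $K$ anchors.

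Choose a maximal family of crowded points with pairwise disjoint menus. In each of these menus, designate an anchor of least size as a *hub*. The menu of every crowded point $p$ meets one of the chosen menus. We assign the hub of one such menu to $p$.

### 6.2 Permitted Parents

Consider a node of level $i$ with base point $p$ and size $r$. Let $j<i$ be the largest level with $\sigma:=\sigma_j(p)>20r$.

- **(R)** If there is no such level, the only permitted parent is the root. The *link* joins $p$ to $s$.
- **(P)** If $\sigma>200r$, let $u$ be a point of $N_{j+1}$ nearest to $p$. The only permitted parent is the level-$j$ piece containing $u$. The link joins $p$ to $u$.
- **(A)** If $\sigma\le200r$ and $p$ is not crowded at level $j$, every anchor in its menu is permitted. If $p$ is crowded, only its hub is permitted. The link joins $p$ to the anchor.

Rule (P) crosses a wide range of scales in one step, by travelling along the backbone. This is what makes the height independent of $n$.

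The tree $\mathcal T$ contains one copy of a node for each chain of permitted parents leading from that node to the root. The cost of a copy is the length of its link plus the length of its path. The root costs nothing. A *rooted subtree* is a subtree containing the root, and its cost $c(\cdot)$ is the total cost of its nodes.

### 6.3 Guarantees of the Decomposition

**Theorem 5.** *Let $K\ge2$ and $\operatorname{mst}(W)\le KL$, and put $\gamma=2\cdot10^5$. The tree $\mathcal T$ has height at most $\log K+1$ and can be built in time $K^{O(\log K)}\operatorname{poly}(|W|)$. Moreover:*

1. *The terminals of any rooted subtree $S$ are joined to $s$ by a connected graph of length at most $c(S)$.*
2. *For every $L$-short $Z\subseteq W$, some rooted subtree of cost at most $\gamma L\log K$ contains a copy of the terminal of every point of $Z$.*

*In metrics of bounded doubling dimension, the construction takes time polynomial in $|W|$ and $K$.*

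Finally, let $\pi(v)$ be a point of $W$ nearest to the location $v$. Below every copy of the terminal $\pi(v)$, we attach a leaf for $v$ with cost $d(v,\pi(v))+C(v)\le2C(v)$. For a subtree $S$, let $Y(S)$ be the set of locations at its leaves. We abbreviate $\mathrm I_A(Y(S))$ to $\mathrm I_A(S)$.

## 7. Greedy Search

### 7.1 Exploring the Tree

Let $h(x)$ be the largest number of nodes on a downward path from $x$, and let $\lambda>0$ be a price per unit cost. Algorithm 2 visits each node once. It keeps a subtree if the subtree's new information, multiplied by $h(x)$, pays for its cost.

> **Algorithm 2: explore**$(x,A)$
> 1. Set $S\leftarrow\{x\}$.
> 2. For each child $y$ of $x$ in turn, set $S\leftarrow S\cup\text{explore}(y,A\cup Y(S))$.
> 3. Return $S$ if $h(x)\,\mathrm I_A(S)\ge\lambda c(S)$, and return $\emptyset$ otherwise.

**Lemma 6.** *Let $S=\mathrm{explore}(x,A)$. If $S^*$ is empty or is a subtree with top node $x$, then*
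$$h(x)\,\mathrm I_A(S)-\lambda c(S)\ \ge\ \mathrm I_A(S^*)-\lambda c(S^*).$$

### 7.2 Solving the MIPP Problem

It remains to divide the selected locations among the robots.

**Lemma 7.** *For any rooted subtree $S$, we can efficiently cover $Y(S)$ by at most $1+4c(S)/(\varepsilon kB)$ batches of $k$ paths from $s$ to $t$, each path costing at most $B_0+\varepsilon B$.*

The two logarithms in Theorem 1 have different origins. One is the height of $\mathcal T$. The other is the cost of embedding an optimal solution in $\mathcal T$.

## 8. Further Consequences

### 8.1 Redundancy in Place of the Raster Ratio

A long scan does no harm if little information is spread along it. To exploit this, we hold one more election, in which each location votes with its own information.

**Theorem 8.** *Assume $\mathrm{OPT}>0$. Theorem 1 remains true, without a raster set, when $K$ is replaced by*
$$\kappa=\max\left\{2,\ \frac{\sum_{v\in\mathcal V}\mathrm I(\{v\})}{\mathrm{OPT}}\right\}.$$
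*The algorithm need not know $\kappa$.*

For example, consider the information gain $\mathrm I(A)=\frac12\ln\det(\mathrm{Id}+\Sigma_A)$ of a Gaussian Process. Here $\Sigma$ is the covariance in units of the noise variance. Let $\Lambda$ be its largest eigenvalue. The inequalities $x/(1+x)\le\ln(1+x)\le x$ give
$$\sum_v\mathrm I(\{v\})\le\tfrac12\operatorname{tr}\Sigma\le(1+\Lambda)\,\mathrm I(\mathcal V).$$
If the team can collect a fraction $\varphi$ of all the information, then $\kappa\le\max\{2,(1+\Lambda)/\varphi\}$. The kernel need not be stationary or local.

### 8.2 Several Teams

**Corollary 9.** *Suppose the robots form teams, each with its own endpoints and budget. Let $K$ be the largest raster ratio of a team, computed from its own size and the locations it can reach. Then a factor $O(\varepsilon^{-1}\log^2K)$ is achievable in polynomial time, with each budget exceeded by a factor of at most $1+\varepsilon$.*

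### 8.3 Group Steiner Tree

In Group Steiner Tree, we seek a cheapest tree in an undirected graph that contains a given root and meets each of $g$ given vertex sets, called groups.

**Corollary 10.** *For $g\ge2$ groups of size at most $q\ge2$, Group Steiner Tree has a deterministic polynomial-time $O(\log^2q\,\log g)$-approximation.*

## 9. Related Work

### 9.1 Submodular Orienteering

Chekuri and Pál (2005) introduced *recursive-greedy*, which achieves a logarithmic factor in quasi-polynomial time. Singh et al. (2009a) accelerated it by spatial decomposition and extended it to teams by *sequential-allocation*. Ghuge and Nagarajan (2020) obtained $O(\log n/\log\log n)$ in quasi-polynomial time for directed trees. In polynomial time, Rohwedder (2026) obtained a subpolynomial factor, and Belgi and Nutov (2026) a logarithmic one. Unlike ours, these last two results handle directed graphs and exact budgets. None of these guarantees is bounded in terms of $K$. Singh, Krause, and Kaiser (2009b) obtain size-independent guarantees by assuming that distant observations are nearly independent.

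Greedy search on shallow trees goes back to Chekuri, Even, and Kortsarz (2006) and Călinescu and Zelikovsky (2005). Lemma 6 is a priced form of the recursive-greedy analysis. Its height-dependent weights resemble those of Harshaw, Feldman, Ward, and Karbasi (2019).

### 9.2 Group Steiner Tree and Tree Embeddings

Garg, Konjevod, and Ravi (2000) obtained $O(\log q\log g)$ on trees. For general graphs on $n$ vertices, a factor $O(q)$ is classical (Slavík, 1997). Belgi and Nutov (2026), building on work of Hajiaghayi and Yun, obtain $O(\log\min\{n,g\}\log g)$. They point out that this does not imply $O(\log q\log g)$.

Corollary 10 comes within a factor $\log q$ of that bound. To our knowledge, it is the first bound for general graphs that is polylogarithmic in $q$, logarithmic in $g$ and free of $n$. For $q=\log^2g$ and $n\ge g$, it improves $O(\log^2g)$ to $O(\log g\,(\log\log g)^2)$.

Theorem 5 is an analogue of height reduction (Zelikovsky, 1997), with $K$ in place of the number of terminals. Representing a point by several tree nodes follows the multi-embeddings of Bartal and Mendel (2004).

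### 9.3 Committee Selection

The minimax argument in Lemma 3 is adapted from stable lotteries (Cheng, Jiang, Munagala, & Wang, 2020). These underlie approximately stable committees (Jiang, Munagala, & Wang, 2020). Our candidates are the exponentially many short sets, so we run the argument on a cut relaxation. We round it by filtering (Lin & Vitter, 1992) and a moat argument (Goemans & Williamson, 1995).

## 10. Conclusions and Future Work

With a small budget slack, the approximation factor for a team with common endpoints can be bounded in terms of the fraction of a raster scan that the team can afford. The number of locations affects only the running time.

Our contribution is theoretical. The constants are large, and we report no experiments. We also leave a gap between the upper bound $O(\log^2K)$ and the lower bound $\log^{1-\delta}K$. A factor $O(\log K)$ would give $O(\log q\log g)$ for Group Steiner Tree in general graphs.

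## APPENDIX

### Proof of Lemma 3

*The relaxation.* Introduce a variable $x_e\ge0$ for each pair $e$ of points of $X$. For each voter $u$, introduce a probability distribution $y_u$ on the radii $\{d(u,v):v\in X\}$, and write $F_u(r)=\sum_{r'\le r}y_u(r')$. Let $\mathrm{Ball}(u,r)$ be the closed ball in $X$, and let $\delta(S)$ be the set of pairs with exactly one point in $S$. Define the polytope $\mathcal P$ by
$$\sum_ed(e)\,x_e\le L,\qquad x(\delta(S))\ge F_u(r)\quad\text{whenever }\mathrm{Ball}(u,r)\subseteq S\subseteq X\setminus\{s\}.$$
These constraints can be separated by minimum cuts.

Every $L$-short $Z$ gives a point of $\mathcal P$. Take $x$ to be the indicator of its minimum spanning tree, and let $y^Z_u$ put all its mass on $d(u,Z)$. If $r\ge d(u,Z)$, then every set $S$ as above contains a point of $Z$ but not $s$, so the tree crosses it.

*The game.* For $y,y'$ in the projection of $\mathcal P$, let
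$$\Phi(y,y')=\sum_uw(u)\sum_ry'_u(r)\,\big(1-mF_u(r)\big)_+ ,$$
where $F_u$ is computed from $y$. This function is continuous, convex in $y$ and linear in $y'$.

When $y'=y$, each inner sum is a right-endpoint Riemann sum of the non-increasing function $(1-m\tau)_+$ on $[0,1]$. Hence $\Phi(y,y)\le\omega/(2m)$. By the minimax theorem, some $(x,y)\in\mathcal P$ satisfies
$$\Phi(y,y')\le\frac{\omega}{2m}\qquad\text{for all }y'.\tag{3}$$

To compute it, add variables $z_u(r)\in[0,1]$ with $z_u(r)\ge1-mF_u(r)$, and require $\sum_{u,r}w(u)y'_u(r)z_u(r)\le\omega/(2m)$ for all $y'$. Separating these constraints is a linear optimization over $\mathcal P$. The ellipsoid method therefore applies (Grötschel, Lovász, & Schrijver, 1988).

Let $r_u$ be the least radius with $F_u(r_u)\ge1/(2m)$. If $d(u,Z)<r_u$, then $1-mF_u(d(u,Z))>1/2$. Taking $y'=y^Z$ in (3) gives
$$w\big(\{u:d(u,Z)<r_u\}\big)\le\omega/m.\tag{4}$$

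*Filtering.* Start with $N=\{s\}$ and $r_s=0$. Process the voters in order of increasing $r_u$, and add $u$ to $N$ if $d(u,v)>2(r_u+r_v)$ for all $v\in N$. Every voter then has $d(u,N)\le4r_u$. A voter that prefers $Z$ to $N$ thus has $d(u,Z)<r_u$, and (4) proves the second claim.

*Length.* For $\tau>0$, let $\mathcal D_\tau$ be the set of components of the graph on $N$ that joins points at distance at most $\tau$. By Kruskal's algorithm,
$$\operatorname{mst}(N)=\int_0^\infty(|\mathcal D_\tau|-1)\,d\tau .$$
For $D\in\mathcal D_\tau$, put $S_D=\bigcup_{v\in D}\mathrm{Ball}(v,r_v+\tau/4)$. Points $v,v'$ in different components satisfy $r_v+r_{v'}+\tau/2<d(v,v')$, so the sets $S_D$ are disjoint. If $s\notin D$, then $S_D$ excludes $s$ and contains some $\mathrm{Ball}(v,r_v)$ with $v$ a voter. Hence $x(\delta(S_D))\ge1/(2m)$.

Fix an ordered pair $(p,p')$. Let $v\in N$ minimize $d(p,v)-r_v$, and call the minimum $\phi$. Suppose that $p\in S_D$ and $p'\notin S_D$. Then $\phi\le\tau/4$, so $v\in D$ by disjointness. Consequently,
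$$\tau/4<d(p',v)-r_v\le\phi+d(p,p').$$
Such values of $\tau$ lie in an interval of length $4d(p,p')$, and each admits at most one $D$. Counting both orders of each pair,
$$\frac{\operatorname{mst}(N)}{2m}\le\int_0^\infty\sum_{D\in\mathcal D_\tau}x(\delta(S_D))\,d\tau\le8\sum_ed(e)\,x_e\le8L.\qquad\square$$

### Proof of Lemma 4

Follow a tour of $Y$ from $s$, of length at most $2\operatorname{mst}(Y)$. Keep a point $y\notin N_j$ if every previously kept point is farther than $\sigma_j(y)$ from it. The first and third claims are immediate.

Each kept point $y$ is farther than $\sigma_j(y)$ from the preceding kept point. The first kept point is farther than $\sigma_j(y)$ from $s$, because $s\in N_j$. The sum of the scales is therefore at most the length of the tour. $\square$

### Proof of Theorem 5

*Height and size.* Levels strictly decrease along a chain of parents, so the height is at most $J+1$. There are $O(J|W|)$ nodes, each with at most $K$ permitted parents. Each node thus has at most $K^{J+1}$ copies.

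By (2) and Lemma 4, the anchors in the menu of $p$ are more than $0.96\,\sigma_j(p)$ apart. They lie in a ball of radius $4\sigma_j(p)$. In bounded doubling dimension, menus therefore have constant size, and each node has $K^{O(1)}$ copies.

*Connectivity.* Every link joins the start of a node's path to a point on its parent's path. The links and paths of a rooted subtree therefore form a connected graph containing $s$. This proves the first claim.

*Hubs.* Let $p$ be crowded at level $j$, with $\sigma=\sigma_j(p)$. Suppose its hub $a$ comes from the menu of $p'$, and put $\sigma'=\sigma_j(p')$. The two menus meet, so $d(p,p')\le4\sigma+4\sigma'$. By (2), $\sigma'\le(1.04/0.96)\,\sigma$. Hence
$$d(p,a)\le4\sigma+8\sigma'\le13\sigma.\tag{5}$$
Each hub is a smallest anchor in its own set of more than $K$ anchors, and these sets are disjoint. By Lemma 4, the hubs of one level have total size at most $2\operatorname{mst}(W)/K\le2L$.

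*The cost of a node.* Consider a node of level $i$ with base point $p$ and size $r$.

- Under rule (R), $\sigma_0(p)\le20r$, so the link has length at most $2000r$.
- Under rule (P), $\sigma_{j+1}(p)\le20r$, either because $j+1=i$ or by the maximality of $j$. Hence $d(p,u)\le2000r$.
- Under rule (A), the link has length at most $13\sigma\le2600r$.

Including its path, every copy of the node costs at most $2601r$.

*The nodes used by $Z$.* Fix an $L$-short $Z$. Call a node with base point $p$ and size $r$ *near* if $d(p,Z)\le20r$.

For each $j<J$, let $Z_j$ be a level-$j$ net of $Z$. For each $z\in Z_j$, choose an anchor $a_j(z)\in M_j$ within distance $\sigma_j(z)$ of $z$. By (2), its size lies between $0.99\,\sigma_j(z)$ and $1.01\,\sigma_j(z)$, so it is near.

Let $\mathcal U$ consist of the terminals of $Z$, all near pieces, all near hubs, and all anchors $a_j(z)$. Every node of $\mathcal U$ is near.

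*Every node of $\mathcal U$ has a permitted parent in $\mathcal U$ or at the root.* Let the node have base point $p$ and size $r$, so that $d(p,Z)\le20r$. Rule (R) needs no argument.

Under rule (P), let the parent piece have base point $b$ and size $r'$. Then $d(b,p)\le r'+2000r$. By (2),
$$200r<\sigma\le1.01\,r'+20r ,$$
so $r'\ge178r$. Therefore $d(b,Z)\le r'+2020r\le20r'$, and the piece is near.

Under rule (A), we have $d(p,Z)\le20r<\sigma$. If $p$ is crowded, then (5) shows that its hub is within $14\sigma$ of $Z$. By (2), the hub has size at least $0.87\sigma$, so it is near.

If $p$ is not crowded, take $z\in Z$ with $d(p,z)<\sigma$. By (2), $0<\sigma_j(z)\le1.01\sigma$. Some $z'\in Z_j$ is therefore within $1.01\sigma$ of $z$, and $\sigma_j(z')\le1.03\sigma$. It follows that
$$d(p,a_j(z'))\le(1+1.01+1.03)\,\sigma<4\sigma .$$
Thus $a_j(z')\in\mathcal U$ is in the menu of $p$.

*The total size of $\mathcal U$.* Fix a level $j<J$. Consider a piece with base point $b$ and size $r'>0$. Its $w_{j+1}$-weight is the length of the tour from $b$ to the first point after the piece. This is at least $r'$, either by the rule that ended the piece or because the tour has returned to $s\in N_j$.

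If the piece is near, each of its points $u$ satisfies
$$d(u,Z)\le21r'<99r'/4\le d(u,N_j)/4 .$$
All its points therefore prefer $Z$ to $N_j$. By (1), the near pieces of level $j$ have total size at most $64L$.

The hubs contribute at most $2L$. The anchors $a_j(z)$ contribute at most $2.02L$, by Lemma 4. Terminals have size zero. The total size of $\mathcal U$ is thus at most $69LJ$.

Choose for each node of $\mathcal U$ one permitted parent in $\mathcal U$ or at the root. The resulting chains form a rooted subtree of $\mathcal T$ with exactly one copy of each node of $\mathcal U$. Its cost is at most $2601\cdot69\,LJ\le\gamma L\log K$. $\square$

### Proof of Lemma 6

We use induction on $h(x)$. Let $S'$ be the set held by the algorithm before its final test, and let
$$\mathrm{score}=h(x)\,\mathrm I_A(S')-\lambda c(S').$$
The left side of the lemma equals $\max\{0,\mathrm{score}\}$, which settles the case $S^*=\emptyset$. It remains to bound the score when $S^*$ is nonempty. If $x$ has no children, then $S^*=S'$ and we are done.

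Otherwise $x$ carries no location. Let $S_i$ be the output for the $i$th child, and let $A_i$ be the set passed to that call. Let $S_i^*$ be the possibly empty part of $S^*$ at and below that child. By induction,
$$(h(x)-1)\,\mathrm I_{A_i}(S_i)-\lambda c(S_i)\ge\mathrm I_{A_i}(S_i^*)-\lambda c(S_i^*).$$
The terms $\mathrm I_{A_i}(S_i)$ sum to $\mathrm I_A(S')$. By submodularity and monotonicity,
$$\sum_i\mathrm I_{A_i}(S_i^*)\ge\sum_i\mathrm I_{A\cup Y(S')}(S_i^*)\ge\mathrm I_{A\cup Y(S')}(S^*)\ge\mathrm I_A(S^*)-\mathrm I_A(S').$$
Sum the inductive inequalities, add $\mathrm I_A(S')$ to both sides, and subtract $\lambda$ times the cost of $x$ from both sides. This gives the claim. $\square$

### Proof of Lemma 7

By Theorem 5 and the costs of the leaves, $Y(S)$ lies in a connected graph whose length, plus the sensing costs of $Y(S)$, is at most $c(S)$. Doubling and shortcutting gives an ordering $y_1,y_2,\dots$ of $Y(S)$ with
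$$\sum_{i\ge2}\big[d(y_{i-1},y_i)+C(y_i)\big]\le2c(S).$$
Split this sequence greedily into maximal runs $y_a,\dots,y_b$ whose terms with $a<i\le b$ sum to at most $\varepsilon B/2$. Every run except the last, together with the next term, accounts for more than $\varepsilon B/2$. There are therefore at most $1+4c(S)/(\varepsilon B)$ runs.

Since $d(y_b,t)\le\varepsilon B/2+d(y_a,t)$, the path $s,y_a,\dots,y_b,t$ costs at most
$$d(s,y_a)+C(y_a)+d(y_a,t)+\varepsilon B\le B_0+\varepsilon B .$$
Group these paths $k$ at a time, and let any spare robots go directly from $s$ to $t$. $\square$

### Proof of Theorem 1

Assume $\mathrm{OPT}>0$, and let $O$ be the set of locations in an optimal solution. The optimal paths, together with the edges from each $v\in O$ to $\pi(v)$, form a connected graph. Its length is at most $kB$, since $d(v,\pi(v))\le C(v)$. Hence $Z=\pi(O)\cup\{s\}$ is $L$-short for $L=2kB$.

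The leaves for $O$ cost at most $2\sum_{v\in O}C(v)\le L$. By Theorem 5, some rooted subtree contains all locations of $O$ and costs at most
$$c^*=(\gamma+1)L\lceil\log K\rceil .$$

Let $\mathrm I_{\max}$ be the largest value of a single location. Then $\mathrm I_{\max}\le\mathrm{OPT}\le n\,\mathrm I_{\max}$. One of the $O(\log n)$ guesses $G=2^i\,\mathrm I_{\max}$ therefore satisfies $\mathrm{OPT}/2<G\le\mathrm{OPT}$.

Run *explore* from the root with $A=\emptyset$ and $\lambda=G/(2c^*)$. Let $h\le\log K+3$ be the value of $h(\cdot)$ at the root. By Lemma 6, the output $S$ satisfies
$$h\,\mathrm I(S)\ge\mathrm{OPT}-\lambda c^*+\lambda c(S)\ge\frac G2\left(1+\frac{c(S)}{c^*}\right).$$
By Lemma 7 and subadditivity, the best batch collects at least
$$\frac G{2h}\cdot\frac{1+c(S)/c^*}{1+4c(S)/(\varepsilon kB)}\ \ge\ \frac G{2h}\min\left\{1,\frac{\varepsilon kB}{4c^*}\right\}=\Omega\!\left(\frac{\varepsilon}{\log^2K}\right)\mathrm{OPT}.$$
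Its paths cost at most $B_0+\varepsilon B$, which gives both cost bounds. The running time is $K^{O(\log K)}\operatorname{poly}(n)$, which is polynomial if $\log^2K\le\log n$.

For $\log^2K>\log n$, we use two earlier results.

- Belgi and Nutov (2026, Theorem 3(i)) give a deterministic polynomial-time $O(\log n)$-approximation for maximizing a normalized monotone submodular function over walks of bounded length, with prescribed endpoints, in a directed graph.
- Singh et al. (2009a, Theorem 1) turn any single-robot factor $\eta$ into a factor $1+\eta$ for several robots.

Give the arc $(u,v)$ length $d(u,v)+C(v)$, with zero sensing cost at $s$ and $t$. The two results then yield a factor $O(\log n)\le O(\log^2K)$ within budget $B$. $\square$

### Proof of Theorem 8

Let $O$ be the set of locations in an optimal solution. Then $Z=O\cup\{s\}$ is $kB$-short. For $\kappa\le\kappa'\le2\kappa$, apply Lemma 3 with $X=\mathcal V\cup\{s\}$, $U=\mathcal V$, $w(v)=\mathrm I(\{v\})$, $L=kB$ and $m=2\kappa'$.

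Every location in $O\setminus N$ is at distance zero from $Z$, and so prefers $Z$ to $N$. Hence
$$\mathrm I(O\setminus N)\le w(O\setminus N)\le\mathrm{OPT}/2 ,$$
and $\mathrm I(O\cap N)\ge\mathrm{OPT}/2$. Shortcutting the optimal paths to $O\cap N$ keeps them feasible.

Since $\operatorname{mst}(N)\le32\kappa'kB$, the instance restricted to $N$ has raster ratio $O(\kappa)$ with $W=N$. Apply Theorem 1 to it. As $\kappa\le\max\{2,n\}$, we can try all powers of two for $\kappa'$ up to $2n$ and keep the best result. $\square$

### Proof of Corollary 9

This is the sequential-allocation argument of Singh et al. (2009a), applied to teams. Plan the teams in turn by Theorem 1, each for the residual objective given the earlier teams. Let $\eta=O(\varepsilon^{-1}\log^2K)$ bound their approximation factors.

Let $A_i$ be the set collected by the first $i$ teams, with $A_0=\emptyset$, and let $A$ be the final set. Let $O_i$ be the set collected by team $i$ in an optimal solution. Then
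$$\eta\,[\mathrm I(A_i)-\mathrm I(A_{i-1})]\ge\mathrm I_{A_{i-1}}(O_i)\ge\mathrm I_A(O_i).$$
Summing gives $\eta\,\mathrm I(A)\ge\mathrm{OPT}-\mathrm I(A)$. $\square$

### Proof of Corollary 10

Contract zero-cost edges, discard groups containing the root, and pass to the shortest-path metric. Let $D$ be the largest distance from the root to a group. The optimal cost $\mathrm{opt}$ lies between $D$ and $gD$. By trying powers of two, we may assume $2\,\mathrm{opt}\le B\le4\,\mathrm{opt}$.

Use one robot that starts and finishes at the root, with free measurements. Let $\mathrm I$ count how many of the $g'$ remaining groups are met. The doubled optimal tree shows that $\mathrm{OPT}=g'$. Since $\sum_v\mathrm I(\{v\})\le qg'$, we have $\kappa\le q$.

Theorem 8 with $\varepsilon=1$ returns a tour of length at most $2B$ that meets an $\Omega(1/\log^2q)$ fraction of the remaining groups. After $O(\log^2q\log g)$ rounds, no group remains. A spanning tree of the union of the tours has the claimed cost. We run each guess of $B$ for this many rounds and return the cheapest complete solution. $\square$

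### Proof of Proposition 2

Halperin and Krauthgamer (2003) prove that, under the stated assumption, Group Steiner Tree on inputs of size $\ell$ has no polynomial-time $O(\log^{2-\delta}\ell)$-approximation for any fixed $\delta>0$. The loop in the preceding proof turns any single-robot factor $\rho$, with cost at most $2B$, into a factor $O(\rho\log g)$ for Group Steiner Tree. Since $K\le\max\{2,n\}$, the first claim follows.

For the second claim, take any instance arising in that loop. Replace its base $s=t$ by a point $s'$ with $d(s',v)=nB+d(s,v)$, and raise the budget to $B+2nB$. The feasible sets of locations are unchanged.

The original locations are within distance $B$ of one another, so $\operatorname{mst}(\mathcal V\cup\{s'\})\le B+2nB$. The new instance therefore has $K=2$. A factor depending only on $K$ would make $\rho$ constant, contradicting the same hardness result. $\square$
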